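# Sampling tilted Archimedean generators below logarithmic complexity: a smoothness threshold and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\psi$ be the Laplace-Stieltjes transform of an infinitely divisible distribution whose convolution roots can be sampled, and let $L=\log(1/\psi(h))$. Hofert's fast rejection algorithm samples the distribution with tilted generator $\psi(t+h)/\psi(h)$ with complexity $\mathcal O(1+L)$. First, an exact algorithm of complexity $\mathcal O(1+LK^{-(k+1)/2})$ is given, where $K$ is the variance of the target in units of $1/h$. It uses the same samplers, three values of $\psi$, and the first $k\ge2$ derivatives at $h$. It requires a lower bound on $K$ and a decay condition on the characteristic function. If $K$ is of order $L$, the complexity is constant, and polynomial decay with exponent a large multiple of $\log L$ suffices. Second, the complexity and this exponent are shown to be of optimal order among algorithms that use only the samplers and finitely many prescribed values of $\psi$ and its derivatives. Without a decay condition, every such algorithm needs $eL$ samples in the worst case. Third, for every infinitely divisible generator, the tilted copula itself is sampled exactly, with complexity linear in the dimension and bounded over all powers of the generator. The constants are large, so the results concern the order of complexity.

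**Keywords**

Nested Archimedean copulas, exponential tilting, infinitely divisible distributions, exact sampling, Bernoulli factories, lower bounds.

**AMS subject classifications**

Primary 65C10; secondary 60E07, 60E10, 62H99, 68Q17.

## 1 Introduction

The algorithm of McNeil (2008) for nested Archimedean copulas draws an outer random variate $V_0$ and then samples distributions whose Laplace-Stieltjes transforms are $V_0$-th powers. In many constructions these distributions are exponentially tilted. Since $V_0$ changes from one vector to the next and may be large, one wants a sampler whose cost does not grow with $V_0$ or with the tilt.

Hofert (2009, Theorem 3.7) showed that an infinitely divisible distribution can be tilted with $\mathcal O(\log(1/\psi(h)))$ samples of its convolution roots, which is linear in $V_0$. The same splitting is used by Grabchak (2019) for tempered Lévy processes. For tilted Stable distributions, Devroye (2009) and Qu et al. (2021) reached uniformly bounded complexity by exploiting Zolotarev's integral representation. Other exact methods need more than samples. Chi (2012) works with an explicit Lévy density. The generators of Devroye (1986, Chapter XIV; 1988) for sums of many i.i.d. variables rest on local limit theorems and work with the characteristic function or the density of the sum. To our knowledge, when the roots are available only through samplers, the logarithmic bound has been neither improved nor shown to be necessary.

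We address both points. Our first result, Theorem 3.1, needs the first few derivatives of $\psi$ at $h$, a lower bound on the variance, and some decay of the characteristic function. Under these conditions it replaces $L=\log(1/\psi(h))$ by $1+LK^{-(k+1)/2}$. No density or characteristic function is ever evaluated, and most of the Lévy measure may be singular. Our second result, Theorem 3.7, gives matching lower bounds for algorithms with this kind of access. It also shows that fast rejection is minimax optimal for integer $L$ if no smoothness is assumed. Our third result, Theorem 3.9, shows that this obstruction disappears if only the copula is required.

Several ingredients are classical. We use the change of measure behind the saddlepoint method of Daniels (1954) and the binomial expansion around a normal law of Bergström (1951). Acceptance decisions based on bounded unbiased estimators appear in Łatuszyński et al. (2011). The Bernoulli factory we need is due to Huber (2016), building on Nacu and Peres (2005). The lower bounds use a standard two-point coupling argument.

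Section 2 fixes the setting and recalls two known results. Section 3 contains the algorithm, the lower bounds, and the application to copulas. Examples follow in Section 4, and Section 5 concludes.

## 2 Tilted generators and the fast rejection algorithm

Let $F$ be a non-degenerate infinitely divisible distribution on $[0,\infty)$ and $\psi=\mathcal{LS}[F]$. Then
$$\Phi(t):=-\log\psi(t)=b_0t+\int_{(0,\infty)}(1-e^{-ty})\,\nu(dy)$$
with drift $b_0\ge0$ and Lévy measure $\nu$. The function $\psi$ is an Archimedean generator if and only if $F$ has no atom at zero. We assume this only when we speak of generators or copulas. For $h>0$, put
$$\tilde\psi(t)=\psi(t+h)/\psi(h),\qquad \tilde F=\mathcal{LS}^{-1}[\tilde\psi],\qquad L=\Phi(h).$$
The inner generators of nested copulas that we have in mind are the powers $\tilde\psi^{V_0}$, that is, the tilts of $\psi^{V_0}$.

A *call* produces one random variate from a root $F_j=\mathcal{LS}^{-1}[\psi^{1/j}]$, $j\in\mathbb N$. The *complexity* of an algorithm is its expected number of calls and other operations. Real arithmetic, elementary functions, and uniform, normal, Cauchy, Gamma, and Poisson variates count as one operation each; see Devroye (1986) for uniformly fast generators. The values of $\Phi$ and its derivatives that an algorithm uses are part of its input.

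**Theorem 2.1 (Hofert (2009))**
Let $p\in\mathbb N$. Repeatedly draw $X\sim F_p$ and accept it with probability $e^{-hX}$, until $p$ variates have been accepted. Their sum follows $\tilde F$, and the expected number of calls is $pe^{L/p}$. For the best $p$, this is at most $e^L$, and at most $e^2L$ if $L>1$.

For integer $L$, the best choice is $p=L$, with $eL$ expected calls.

**Theorem 2.2 (Huber (2016, Theorem 1))**
Let $C>1$ and $\varepsilon\in(0,1/4]$. There is an algorithm which, given a coin with unknown success probability $p\le(1-\varepsilon)/C$, returns a coin flip with success probability $Cp$. It uses at most $9.5\,C/\varepsilon$ flips on average.

Huber's algorithm performs a bounded number of operations per flip.

## 3 Sampling below logarithmic complexity

### 3.1 The main result

Define
$$K=h^2|\Phi''(h)|,\qquad Q=2\Phi(h)-\Phi(h/2)-\Phi(3h/2),\qquad n=\lceil Q\rceil .$$
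Thus $K/h^2$ is the variance of $\tilde F$, and $Q$ is a finite-difference version of $K$. We distinguish two cases. In the *continuous case* we put $\mathbb U=\mathbb R$. In the *lattice case*, $F$ is known to be concentrated on $\mathbb N_0$ and we put $\mathbb U=[-\pi/h,\pi/h]$. Smoothness is measured by an exponent $\kappa\ge0$ such that
$$|\psi(2h+ihu)|\le\psi(2h)\,(1+u^2)^{-\kappa},\qquad u\in\mathbb U. \tag{1}$$
Section 4 gives simple sufficient conditions for (1).

**Theorem 3.1**
Let $k\ge2$. Suppose that (1) holds and that
$$L\ge3,\qquad K\ge2400\,n^{2/3}\log L,\qquad \kappa\ge300\,(n/K)\log L. \tag{2}$$
Then Algorithm 3.6 below samples $\tilde F$ exactly. Besides calls, it uses only $h$, $\Phi(h/2)$, $\Phi(h)$, $\Phi(3h/2)$, and $\Phi'(h),\dots,\Phi^{(k)}(h)$.

(1) The expected number of calls is $\mathcal O(LK^{-(k+1)/2}+L^{-1/2})$, and the complexity is $\mathcal O(1+LK^{-(k+1)/2})$. The constants depend only on $k$.

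(2) For $k=\lceil\log L\rceil$, the expected number of calls is $\mathcal O(1)$ and the complexity is $\mathcal O(\log^2L)$, with absolute constants.

If $K$ is of order $L$ and $L$ is large, then (2) asks only that $\kappa$ exceed a constant multiple of $\log L$. With $k=2$, the complexity is then bounded and the expected number of calls is $\mathcal O(L^{-1/2})$. Falling back on Theorem 2.1 whenever (2) fails gives the following bound.

**Corollary 3.2**
Suppose that (1) holds with $\kappa>0$, and let $B=L/\kappa$. Then $\tilde F$ can be sampled exactly with complexity $\mathcal O((B\log 2B)^3)$, using $k=2$. This bound does not change if $\psi$ and $\kappa$ are replaced by $\psi^{V_0}$ and $V_0\kappa$.

### 3.2 Two bounded unbiased estimators

Multiplying all variates by $h$, we may assume that $h=1$. In the lattice case, $F$ then lives on $\delta\mathbb N_0$, where $\delta$ is the original tilt, and $\mathbb U=[-\pi/\delta,\pi/\delta]$. Let $\mu_t(dx)=e^{-tx}F(dx)/\psi(t)$, and let $\chi_t$ be its characteristic function. The target $\mu_1$ has mean $m=\Phi'(1)$ and variance $\sigma^2=K$. Put
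$$r=n^{-1/3}/12,\qquad \varrho(u)=\frac1{L\sqrt{1+u^2}}.$$

By concavity, $\Phi(t)\le3L/2$ for $t\le3/2$. Theorem 2.1 with $p=\lceil3L/(2j)\rceil$ therefore shows:
$$\text{for }0<t\le3/2,\text{ a variate from the }j\text{-th root of }\mu_t\text{ costs at most }e\lceil3L/(2j)\rceil\text{ expected calls.} \tag{3}$$

**Lemma 3.3**
(1) Condition (1) implies $2\kappa\le K\le4Q\le2L$.

(2) If (2) also holds, then $n\le L$, $L\ge1200$, and $\sigma^2r^2\ge16\log L$. In the lattice case, $\delta r\le1$.

(3) Under (1) and (2), $|\chi_t(u)|\le\varrho(u)^4$ for all $0<t\le1+r$ and all $u\in\mathbb U$ with $|u|\ge r$.

**Proof**

We have $|\chi_t(u)|=\exp(-A_t(u))$, where
$$A_t(u)=\int(1-\cos uy)e^{-ty}\,\nu(dy)$$
decreases in $t$. Condition (1) says that $A_2(u)\ge\kappa\log(1+u^2)$ on $\mathbb U$. Since $A_2(u)\le Ku^2/2$, letting $u\to0$ gives $2\kappa\le K$.

Put $c_j=\int y^je^{-y}\nu(dy)$, so that $c_2=K$. From $Q=\int(2\cosh(y/2)-2)e^{-y}\nu(dy)$ and the series of $\cosh$, we get $K\le4Q$ and $c_4\le192Q$. By Cauchy-Schwarz, $c_3\le28Q$. Finally, $\Phi(1/2)\ge L/2$ and $\Phi(3/2)\ge L$ give $Q\le L/2$. This proves Part (1).

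The first three claims of Part (2) follow from Part (1) and (2). In the lattice case, $\nu$ lives on $\delta\mathbb N$. Hence $\delta^2K\le c_4\le192n$, and $\delta^2r^2\le4n^{1/3}/(3K)\le1$.

For Part (3), we have to show that $A_{1+r}(u)\ge4\log L+2\log(1+u^2)$. First let $r^2\le u^2\le K/(64n)$. Using $1-\cos x\ge x^2/2-x^4/24$, $e^{-ry}\ge1-ry$, and $rc_3\le K/4$, we obtain
$$A_{1+r}(u)\ge\frac{u^2}2(K-rc_3)-8nu^4\ge\frac{Ku^2}4\ge2u^2+\Big(\frac K4-2\Big)r^2 .$$
The last summand is at least $4\log L$ by (2).

Now let $u^2\ge K/(64n)$. Since $K/(64n)\le1/16$, we have $\log(1+u^2)\ge K/(68n)$. Since $n/K\ge1/4$, (2) gives $\kappa-2\ge272(n/K)\log L$. Therefore
$$A_{1+r}(u)\ge A_2(u)\ge2\log(1+u^2)+(\kappa-2)\frac K{68n}\ge2\log(1+u^2)+4\log L.\qquad\square$$

We assume (1) and (2) until the end of the proof of Theorem 3.1. Let $W+m/n$ follow the $n$-th root of $\mu_1$, and put
$$M(\zeta)=\mathbb E e^{\zeta W},\qquad G(\zeta)=M(\zeta)^ne^{-\sigma^2\zeta^2/2}.$$
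The function $G$ compares the centered target with a normal law. Near zero, it can be estimated with very few calls.

**Lemma 3.4**
For complex $\zeta$ with $|\zeta|\le\sqrt2\,r$, one can generate $\hat G(\zeta)$ with
$$\mathbb E\hat G(\zeta)=G(\zeta),\qquad |\hat G(\zeta)-1|\le1/4.$$
It is real for real $\zeta$. The expected number of calls is $\mathcal O(L(2|\zeta|)^{k+1})$, with an absolute constant.

**Proof**

Assume $\zeta\neq0$ and put $z=2|\zeta|\le1/4$. The numbers $M(\pm1/2)$ and $\mathbb EW^j$, $j\le k$, are computed once from the input in $\mathcal O(k^2)$ operations. By Jensen's inequality, $M(\pm1/2)\ge1$. Their product is $e^{Q/n}\le e$, so both are at most $e$.

Let $Y+m/n$ follow the equal mixture of the $n$-th roots of $\mu_{1/2}$ and $\mu_{3/2}$. The density of the law of $W$ with respect to that of $Y$ is
$$\omega(y)=\frac2{e^{y/2}/M(1/2)+e^{-y/2}/M(-1/2)}\le2e\,e^{-|y|/2}.$$
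Since $|y|^j/j!\le2^je^{|y|/2}$, both $\omega(y)|y|^j/j!$ and $|\mathbb EW^j|/j!$ are at most $2e\,2^j$.

Let $I$ be an independent Bernoulli variable with mean $z^{k-2}$, and put
$$\hat M=\sum_{j=0}^k\frac{\zeta^j\,\mathbb EW^j}{j!}+\frac{I}{z^{k-2}}\,\omega(Y)\Big(e^{\zeta Y}-\sum_{j=0}^k\frac{(\zeta Y)^j}{j!}\Big),$$
where $Y$ is drawn only if $I=1$. Then $\mathbb E\hat M=M(\zeta)$. With $s=K\zeta^2/(2n)$, summing two geometric series gives
$$|\hat M-1-s|\le2\cdot\frac{2e\,z^3}{1-z}\le116|\zeta|^3 .$$
Moreover, $|s|\le2|\zeta|^2\le1/32$, so $|e^s-1-s|\le|s|^2\le|\zeta|^3/2$. Hence $D=\hat Me^{-s}-1$ satisfies
$$|D|\le b:=125|\zeta|^3,\qquad (1+\mathbb ED)^n=G(\zeta).$$

We have $nb\le125\cdot2^{3/2}/1728<\log(5/4)$. We can therefore draw $J$ with $\mathbb P(J=j)=4\binom njb^j$ for $1\le j\le n$ and the remaining mass at $0$. With independent copies $D_1,D_2,\dots$ of $D$, put
$$\hat G(\zeta)=1+\frac14\,\mathbb 1_{\{J\ge1\}}\prod_{j=1}^J\frac{D_j}b .$$
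The binomial theorem shows that this is unbiased, and the bound is clear.

Further, $\mathbb EJ=4nb(1+b)^{n-1}\le5nb<2$, so $J$ is found by sequential search in bounded expected time. The expected number of copies of $Y$ is at most $5nbz^{k-2}$. By (3) and $n\le L$, each costs $\mathcal O(L/n)$ calls. □

At high frequencies we only know that $\chi_t$ is small. A Bernoulli factory turns this knowledge into a small estimator.

**Lemma 3.5**
For $|\theta|\le r$ and $u\in\mathbb U$ with $|u|\ge r$, one can generate $\hat H_\theta(u)$ with
$$\mathbb E\hat H_\theta(u)=\chi_{1-\theta}(u),\qquad |\hat H_\theta(u)|\le\frac1{16\sigma(1+u^2)} .$$
The expected number of calls is $\mathcal O(L^{-1/2})$, uniformly in $\theta$ and $u$.

**Proof**

Write $\varrho=\varrho(u)$, and let $X$ follow the fourth root of $\mu_{1-\theta}$. By Lemma 3.3, $y=\mathbb E\cos(uX)$ satisfies $|y|\le\varrho$. One copy of $X$ yields a coin with success probability $(1-y)/2$.

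Apply Theorem 2.2 with $C=2/(1+2\varrho)$ and $\varepsilon=\varrho/(1+2\varrho)$, and reverse the outcome. This gives a coin with success probability $(y+2\varrho)/(1+2\varrho)$. Apply Theorem 2.2 to the new coin with $C=(1+2\varrho)/(4\varrho)$ and $\varepsilon=1/4$. The result is a flip $I$ with mean $(y+2\varrho)/(4\varrho)$. Thus $2\varrho(2I-1)$ has mean $y$ and modulus $2\varrho$. By Wald's identity, it uses $\mathcal O(\varrho^{-2})$ copies of $X$ on average.

Treating $\sin(uX)$ in the same way gives an unbiased estimator of $\mathbb Ee^{iuX}$ of modulus $2\sqrt2\varrho$. The product $\Pi$ of four independent copies has mean $\chi_{1-\theta}(u)$ and modulus $64\varrho^4$. By (3), it costs $\mathcal O(L\varrho^{-2})$ calls.

Let $p=1024\,\sigma\varrho^4(1+u^2)$. This is less than one, because $\sigma^2\le2L$ and $L\ge1200$. With probability $p$, generate $\Pi$ and return $\Pi/p$; otherwise return $0$. This estimator has the stated mean and bound. Its expected number of calls is $\mathcal O(pL\varrho^{-2})=\mathcal O(\sigma/L)=\mathcal O(L^{-1/2})$. □

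### 3.3 The algorithm

Let $g$ be the $N(m,\sigma^2)$ density. In the continuous case, $\chi_1$ is integrable, and we let $f$ be the continuous density of $\mu_1$. In the lattice case, let $f(x)=\mu_1(\{x\})/\delta$ for $x\in\delta\mathbb Z$. For $|\theta|\le r$, we have
$$\mu_1(dx)=G(\theta)\,e^{\sigma^2\theta^2/2-\theta(x-m)}\,\mu_{1-\theta}(dx). \tag{4}$$

Fix $x$ with $|x-m|\le\sigma^2r$, and take $\theta=(x-m)/\sigma^2$. Fourier inversion of $\mu_{1-\theta}$ in (4) gives
$$\frac{f(x)}{g(x)}=\frac\sigma{\sqrt{2\pi}}\int_{\mathbb U}G(\theta)e^{-iux}\chi_{1-\theta}(u)\,du. \tag{5}$$
Since $\chi_{1-\theta}(u)=e^{ium}(M(\theta+iu)/M(\theta))^n$, the integrand equals $e^{-\sigma^2u^2/2}G(\theta+iu)$. We use this second form on $[-r,r]\subseteq\mathbb U$.

Draw $U\sim N(0,\sigma^{-2})$ and an independent standard Cauchy variate $T$. Set $\hat H_\theta=0$ outside $\mathbb U$, generate all estimators independently given $U$ and $T$, and put
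$$\begin{aligned}\Xi(x)=1&+\mathbb 1_{\{|U|\le r\}}\big(\operatorname{Re}\hat G(\theta+iU)-1\big)\\&+\mathbb 1_{\{|T|>r\}}\,\sigma\sqrt{\pi/2}\,(1+T^2)\Big(\hat G(\theta)\operatorname{Re}\big(e^{-iTx}\hat H_\theta(T)\big)-e^{-\sigma^2T^2/2}\Big).\end{aligned}$$
The subtracted Gaussian term has mean $\mathbb P(|U|>r)$, so (5) gives $\mathbb E\Xi(x)=f(x)/g(x)$.

The second summand of $\Xi(x)$ has modulus at most $1/4$. The term containing $\hat H_\theta$ has modulus at most $\sqrt{\pi/2}\cdot5/64<1/10$. The Gaussian term is at most
$$\sigma\sqrt{\pi/2}\,e^{-\sigma^2r^2/4}\le\sigma\sqrt{\pi/2}\,L^{-4}<1/10.$$
Altogether,
$$\mathbb E\Xi(x)=f(x)/g(x),\qquad 1/2\le\Xi(x)\le3/2. \tag{6}$$

**Algorithm 3.6 (Rejection with estimated densities)**
Let $w=L^{-4}$. Repeat the following steps until a value $x$ is accepted, and return it after undoing the scaling by $h$.

(1) Choose the central, upper, or lower branch with probabilities proportional to $1$, $w$, $w$.

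(2) In the central branch, draw $x'\sim N(m,\sigma^2)$. Let $x=x'$ in the continuous case, and let $x$ be the point of $\delta\mathbb Z$ nearest to $x'$ in the lattice case. If $|x-m|\le\sigma^2r$, accept $x$ with probability $\Xi(x)g(x)/(3g(x'))$.

(3) In the upper branch put $\theta=r$, and in the lower branch put $\theta=-r$. Draw $x\sim\mu_{1-\theta}$ as in (3). If $\theta(x-m)>\sigma^2r^2$, accept $x$ with probability $\hat G(\theta)e^{\sigma^2r^2/2-\theta(x-m)}/(3w)$.

**Proof of Theorem 3.1**

We first check that the acceptance probabilities lie in $[0,1]$. In Step (2) of the lattice case, Lemma 3.3 gives
$$\log\frac{g(x)}{g(x')}\le\frac{\delta r}2+\frac{\delta^2}{8\sigma^2}\le\frac12+\frac1{8\sigma^2r^2}<\log2 .$$
So (6) suffices in both cases. In Step (3), the exponential factor is at most $e^{-\sigma^2r^2/2}\le w$, and $3/4\le\hat G(\theta)\le5/4$.

By (6), the central branch accepts according to the measure $\mu_1/3$ restricted to $|x-m|\le\sigma^2r$. In the lattice case, this follows by integrating over the cell of length $\delta$ around $x$. By (4), the other two branches accept according to $\mu_1/(3w)$ restricted to the respective tails. One round therefore accepts according to $\mu_1/(3(1+2w))$. Hence the output follows $\mu_1$, and the expected number of rounds is $3(1+2w)<4$. By Wald's identity, it remains to bound the cost of one round.

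The tail branches contribute $\mathcal O(wL)$ calls, and $\hat H_\theta$ contributes $\mathcal O(L^{-1/2})$. In the central branch, $\hat G$ is used at $\theta$ and at $\theta+iU$. Both have modulus at most
$$(|Z_1|+|Z_2|+1)/\sigma,$$
where $Z_1=(x'-m)/\sigma$ and $Z_2=\sigma U$ are standard normal; in the lattice case we use $\delta\le1/r\le\sigma$. By Lemma 3.4, these estimators contribute $\mathcal O(L\sigma^{-(k+1)})$ calls, with a constant depending on $k$. Since $2|\zeta|\le1/4$ whenever $\hat G(\zeta)$ is used, they also contribute $\mathcal O(L4^{-k})$ calls with an absolute constant.

The remaining work consists of $\mathcal O(1)$ operations per call, $\mathcal O(k)$ expected operations per round, and a setup of $\mathcal O(k^2)$ operations. Both parts follow. □

**Proof of Corollary 3.2**

By Lemma 3.3, $B\ge1$ and $K\ge2L/B$. Suppose that $L\ge3$ and $L^{1/3}\ge1200B\log L$. Then $n\le L$, $K\ge2400L^{2/3}\log L$, and $\kappa K/n\ge2L/B^2\ge300\log L$. So Theorem 3.1 applies, and $LK^{-3/2}\le1$. Otherwise $L=\mathcal O((B\log2B)^3)$, and we use Theorem 2.1. □

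### 3.4 Lower bounds

Let $S$ be a finite set of pairs $(j,t)$ with $j\in\mathbb N_0$ and $t>0$. An *$S$-algorithm* receives $h$ and the *data* $\Phi^{(j)}(th)$, $(j,t)\in S$. It may use auxiliary randomness and arbitrary measurable computations. It may adaptively request independent variates from $\mathcal{LS}^{-1}[\psi^s]$ for any $s\in(0,1]$, and each request counts as a call. Fast rejection and Algorithm 3.6 are of this type.

We call an $S$-algorithm *$\kappa$-exact at $\psi$* if it samples the tilted distribution exactly for every infinitely divisible generator that has the same data as $\psi$ and satisfies (1) with $\mathbb U=\mathbb R$. The symbol $\asymp$ denotes equality up to positive absolute constant factors.

**Theorem 3.7**
Fix $S$ and $h>0$.

(1) Let an $S$-algorithm be exact for all infinitely divisible generators, and let $L>0$. The supremum of its expected number of calls over the generators with $\Phi(h)=L$ is at least $eL$.

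(2) Let $j\ge1$ and $(j,1)\notin S$. There are $c,a_0>0$, depending only on $S$ and $j$, with the following property. For all $\Lambda\ge a\ge a_0$, there is a generator $\psi$ with $L\asymp\Lambda$ and $K\asymp Q\asymp a$ that satisfies (1) with $\kappa=a/36$. Every $S$-algorithm that is $\kappa$-exact at $\psi$ makes at least $cLK^{-j/2}$ expected calls on $\psi$.

(3) There is $c>0$, depending only on $S$, with the following property. For all $\kappa>0$ and $\Lambda\ge\max\{1,36\kappa\}$, there is a generator $\psi$ with $L\asymp K\asymp Q\asymp\Lambda$ that satisfies (1). Every $S$-algorithm that is $\kappa$-exact at $\psi$ makes at least $cLe^{-43\kappa}$ expected calls on $\psi$.

Part (1) shows that fast rejection is minimax optimal for integer $L$, including the constant.

For the data of Theorem 3.1, take $j=k+1$ in Part (2). The generators in question satisfy (2) once $a$ exceeds a constant multiple of $\log^3\Lambda$, and so do the admissible generators with the same data. Hence the order $1+LK^{-(k+1)/2}$ is optimal. The choice $j=1$ shows that $\Phi'(h)$ cannot be left out of the data.

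Part (3) shows that bounded complexity is impossible in general for $\kappa\le(\log L)/50$. So for $K\asymp L$, the threshold $\log L$ in (2) has the right order.

The proofs add large, widely spread jumps to the Lévy measure. The tilt almost removes them, but in a sample they hide all small jumps. We again take $h=1$. We write $\pi_T$ for the uniform law on $[T,2T]$, where $T>2$, and $\|\gamma\|$ for the total variation of a signed measure.

**Lemma 3.8**
Let $\nu_*$ and $\nu_*+\gamma$ be Lévy measures, where $\gamma\ne0$ is a finite signed measure on $(0,2]$. Put $\nu_0=\nu_*+\Lambda\pi_T$ and $\nu_1=\nu_0+\gamma$, with equal drifts, and denote the tilted laws by $\tilde F^0$ and $\tilde F^1$. Suppose that both have the same data and that an $S$-algorithm is exact for both. Then its number $N$ of calls under $\nu_0$ satisfies
$$\mathbb EN\ge\frac{d_{TV}(\tilde F^0,\tilde F^1)}{\|\gamma\|\,\big(1/(e\Lambda)+2/T\big)} .$$

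**Proof**

The answers to a request $s$ can be written as $Z+R_0+R$ and $Z+R_1+R$, with independent summands. Here $R_0$, $R_1$, and $R$ are compound Poisson with Lévy measures $s\gamma_-$, $s\gamma_+$, and $s\Lambda\pi_T$. We have $\mathbb P(R_0\ne R_1)\le s\|\gamma\|$ and $\mathbb E|R_0-R_1|\le2s\|\gamma\|$.

With probability $e^{-s\Lambda}$, $R$ has no jump. Otherwise it contains a $\pi_T$-distributed summand, and shifting $\pi_T$ by $y$ changes it by at most $|y|/T$ in total variation distance. The distance between the two answers is thus at most
$$\|\gamma\|\big(se^{-s\Lambda}+2s/T\big)\le\eta:=\|\gamma\|\big(1/(e\Lambda)+2/T\big).$$

Run the algorithm on both inputs with the same auxiliary randomness, coupling the answers maximally as long as they have agreed. The first disagreement occurs at the $i$-th call with probability at most $\eta\,\mathbb P(N\ge i)$. Summing over $i$ gives $d_{TV}(\tilde F^0,\tilde F^1)\le\eta\,\mathbb EN$. □

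**Proof of Theorem 3.7**

Up to sign and drift, the data are the $\nu$-integrals of the *data functions* $1-e^{-ty}$ and $y^je^{-ty}$. These are $\mathcal O(y)$ at zero. Distinct functions of this kind are linearly independent on $[1,2]$, also together with $(\cos2\pi y-1)e^{-y}$. By inverting the Gram matrix, any prescribed integrals of finitely many of them are realized by a signed measure on $[1,2]$ with bounded density. This density depends linearly on the prescribed values.

For Part (1), take drift $\varepsilon$, and let $\nu_*$ be $\varepsilon$ times Lebesgue measure on $[1,2]$. For small $y>0$, choose $\gamma_y$ on $[1,2]$ with density $\mathcal O(y)$ such that $\delta_y+\gamma_y$ annihilates the data functions, where $\delta_y$ is the point mass at $y$. Put $\gamma=\tau(\delta_y+\gamma_y)$, with $\tau>0$ so small that its density on $[1,2]$ is bounded by $\varepsilon$.

The law $\tilde F^0$ has no atom at $\varepsilon+y$. The event that the only jump is one of size $y$ gives
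$$\tilde F^1(\{\varepsilon+y\})\ge\tau e^{-y}\exp(-\tau-2\varepsilon-\Lambda e^{-T}).$$
Also, $\|\gamma\|=\tau(1+\mathcal O(y))$. Letting $\tau,y\to0$ in Lemma 3.8 yields
$$\mathbb EN\ge\frac{\exp(-2\varepsilon-\Lambda e^{-T})}{1/(e\Lambda)+2/T}.$$
Choose $\Lambda$ such that $\Phi(1)=L$, and let $\varepsilon\to0$ and $T\to\infty$. Then $\Lambda\to L$, which proves Part (1).

For Parts (2) and (3), take zero drift and $\nu_*(dy)=ae^{-y}dy/y+\lambda\delta_1(dy)$. Let $\gamma=\tau\gamma_0$, where $\gamma_0$ has a bounded density on $[1,2]$ and annihilates the data functions. For small $\tau$, both $\nu_0$ and $\nu_1$ dominate $(a/2)e^{-y}dy/y$. We use the identity
$$\int_0^\infty(1-\cos uy)e^{-\beta y}\,\frac{dy}y=\frac12\log(1+u^2/\beta^2). \tag{7}$$
It shows that both satisfy $A_2(u)\ge(a/4)\log(1+u^2/9)\ge(a/36)\log(1+u^2)$. This is (1) with $\kappa=a/36$.

Choose $T\ge4\Lambda$ so large that $\Lambda\pi_T$ contributes at most $1$ to each of $K$, $Q$, and $A_1(u)$. Its contribution to $L$ lies in $[\Lambda/2,\Lambda]$. If $\chi$ is the characteristic function of $\tilde F^0$, that of $\tilde F^1$ is $\chi e^{\tau\Gamma}$, where
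$$\Gamma(u)=\int(e^{iuy}-1)e^{-y}\,\gamma_0(dy).$$
Thus $2d_{TV}(\tilde F^0,\tilde F^1)\ge|\chi(u)|\,|e^{\tau\Gamma(u)}-1|$. Letting $\tau\to0$ in Lemma 3.8 gives, for every $u$,
$$\mathbb EN\ge\frac{\Lambda\,|\chi(u)|\,|\Gamma(u)|}{2\|\gamma_0\|}. \tag{8}$$

For Part (2), let $\lambda=0$. Then $L\asymp\Lambda$, while $K-a/4$ and $Q-a\log(16/15)$ lie in $[0,1]$. Choose $\gamma_0$ such that it also annihilates $y^le^{-y}$ for $1\le l<j$, and such that $\int y^je^{-y}\gamma_0(dy)=1$. Then $\Gamma(u)=(iu)^j/j!+\mathcal O(|u|^{j+1})$. For $a\ge1$ and $u=a^{-1/2}$, we have $|\chi(u)|\ge e^{-Ku^2/2}\ge1/e$. Now (8) gives the claim for large $a$.

For Part (3), let $a=36\kappa$ and $\lambda=\Lambda$, so that $L\asymp K\asymp Q\asymp\Lambda$. Choose $\gamma_0$ with $\operatorname{Re}\Gamma(2\pi)=1$. The atom at $1$ does not affect $|\chi(2\pi)|$. Hence (7) gives
$$|\chi(2\pi)|\ge e^{-1}(1+\pi^2)^{-18\kappa}\ge e^{-1-43\kappa}.$$
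Apply (8) with $u=2\pi$. □

### 3.5 Sampling the copula without smoothness

Theorem 3.7 concerns the variate $\tilde V\sim\tilde F$. The algorithm of Marshall and Olkin (1988) needs less. It returns $(\tilde\psi(E_1/\tilde V),\dots,\tilde\psi(E_d/\tilde V))$ with independent standard exponential $E_i$. The ratios $E_i/\tilde V$ are the first $d$ spacings of a Poisson process with random rate $\tilde V$. The number of points of this process in $[0,h]$ always satisfies the lattice version of (1) with some $\kappa>0$.

**Theorem 3.9**
Let $\psi$ be any infinitely divisible generator, let $h>0$, and put $B=\Phi(h)/(h\Phi'(2h))\in[1,\infty)$. The $d$-dimensional Archimedean copula generated by $\tilde\psi$ can be sampled exactly with complexity
$$\mathcal O\big(Bd+(B\log2B)^3\big).$$
The algorithm uses calls, a bounded number of values of $\Phi$, $\Phi'$, and $\Phi''$, and $d$ evaluations of $\tilde\psi$. The bound is the same for all powers $\psi^{V_0}$, $V_0>0$.

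**Proof**

Put $\beta=h\Phi'(2h)$, so that $L=B\beta$. If $d>\beta/4$, then $L<4Bd$, and Theorem 2.1 suffices. So assume $d\le\beta/4$.

For $X\sim F$, a Poisson variate with mean $2hX$ has transform $\psi(2h(1-e^{-t}))$. This law is infinitely divisible on $\mathbb N_0$, and each of its roots is sampled with one call. Its tilt by $\log2$ has transform $\tilde\psi(h(1-e^{-t}))$. This is the law of the number $N$ of points in $[0,h]$.

The exponent of the untilted law at $\log2$ is $L$, and its Lévy measure has mass $2\beta$ at $1$. We have $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. So the lattice version of (1) holds with exponent $\beta(\log2)^2/\pi^2\ge\beta/21$. By Corollary 3.2, $N$ can be sampled with complexity $\mathcal O((B\log2B)^3)$.

Let $w=2^d\psi(3h/2)/\psi(h)$. By concavity of $\Phi$, $w\le2^de^{-\beta/2}\le e^{-\beta/4}$. Repeat the following until acceptance, choosing (a) or (b) with probabilities proportional to $1$ and $w$.

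(a) Draw $N$ and accept if $N\ge d$. The points in $[0,h]$ are then uniform order statistics. Their first $d$ spacings are $hE_i/(E_1+\dots+E_d+Z)$ with an independent $Z\sim\Gamma(N+1-d,1)$.

(b) Draw $V$ from the tilt of $F$ by $3h/2$, using Theorem 2.1. Draw a Poisson variate $N$ with mean $hV/2$. If $N<d$, accept with probability $2^{N-d}$. Then place $N$ uniform order statistics in $[0,h]$, and continue beyond $h$ with a Poisson process of rate $V$.

For $j<d$, the weighted acceptance measure of (b) at $(V,N)=(v,j)$ is
$$w\,\frac{\psi(h)}{\psi(3h/2)}e^{-hv/2}\tilde F(dv)\cdot e^{-hv/2}\frac{(hv/2)^j}{j!}\,2^{j-d}=\tilde F(dv)\,e^{-hv}\frac{(hv)^j}{j!}.$$
So (a) and (b) produce the correct law of the spacings on $\{N\ge d\}$ and $\{N<d\}$, respectively, each multiplied by $1/(1+w)$. The expected number of rounds is at most $2$. Drawing $V$ contributes $\mathcal O(w(1+L))=\mathcal O(B)$ to the complexity, and the spacings cost $\mathcal O(d)$. □

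At an innermost node of a nested copula, the algorithm of McNeil (2008) requires only a vector from the copula generated by $\tilde\psi^{V_0}$. Theorem 3.9 therefore removes the dependence on $V_0$ at such nodes. The conditional distribution method, recently automated by Yang and Li (2026), also avoids $\tilde V$, but it needs derivatives whose order grows with $d$.

## 4 Examples

We first give two ways of checking (1).

**Lemma 4.1**
(1) If $\nu(dy)\ge a\,dy/y$ on $(0,1/h]$, then (1) holds with $\kappa=a/52$.

(2) In the lattice case, (1) holds with $\kappa=\nu(\{1\})h^2e^{-2h}/5$.

**Proof**

For Part (1), scale to $h=1$ and put $C(u)=\int_0^{|u|}(1-\cos y)\,dy/y$. Then $A_2(u)\ge ae^{-2}C(u)$. The function $C$ increases in $|u|$, and $C(ju)\le j^2C(u)$ for $j\in\mathbb N$. For a standard exponential $E$, (7) gives
$$\tfrac12\log(1+u^2)=\mathbb EC(uE)\le C(u)\,\mathbb E\lceil E\rceil^2\le3.5\,C(u).$$
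Since $7e^2<52$, the claim follows. Part (2) follows from $1-\cos x\ge x^2/5$ on $[-\pi,\pi]$. □

### 4.1 Stable-like and integer-valued distributions

Let $\alpha\in(0,1)$. Suppose that $\nu(dy)\ge cy^{-1-\alpha}dy$ on $(0,1]$ and $\Phi(t)\le Ct^\alpha$ for $t\ge1$. For $\psi^{V_0}$ and $h\ge1$, Lemma 4.1 gives $L/\kappa\le52C/c$. By Corollary 3.2, the complexity is bounded uniformly in $V_0>0$ and $h\ge1$, whereas fast rejection needs order $V_0h^\alpha$ calls. The Stable case belongs to nested Clayton copulas, where bounded complexity is known from Devroye (2009). Here no special form of $\nu$ is needed.

Likewise, let $F$ live on $\mathbb N_0$ with $\nu(\{1\})>0$, and fix $h$. Then the complexity is bounded in $V_0$, and the expected number of calls is $\mathcal O(V_0^{-1/2})$ as $V_0\to\infty$.

### 4.2 A small smooth component

Let $h=1$ and $\nu(dy)=v\nu_1(dy)+ae^{-y}dy/y$ with $a\le v$. Here $\nu_1\neq0$ is an arbitrary Lévy measure, for example a singular one. The quantities $L$, $K$, and $Q$ are of order $v$, and (7) gives $\kappa=a/18$. By Theorem 3.1, the complexity is bounded as $v\to\infty$, provided that $a\ge C\log v$ with $C$ depending on $\nu_1$.

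### 4.3 Slowly varying exponents

Let $\nu(dy)=\log^\beta(1/y)\,dy/y$ on $(0,1)$ with $\beta>0$, and let $h\to\infty$. Then $L$ is of order $\log^{\beta+1}h$, while $K$ and $Q$ are of order $\log^\beta h$. Lemma 4.1 gives $\kappa=(\log^\beta h)/52$, so (2) holds for large $h$. Although $L/\kappa$ is unbounded, Theorem 3.1 yields bounded complexity for every fixed $k\ge\max\{2,1+2/\beta\}$.

## 5 Conclusion

Under conditions (1) and (2), a few derivatives of the generator reduce the complexity of tilting from $\log(1/\psi(h))$ to $1+LK^{-(k+1)/2}$, which is constant when $K$ is of order $L$. For algorithms that use root samplers and finitely many prescribed values of $\Phi$ and its derivatives, this order is optimal, and some smoothness is necessary. Without smoothness, fast rejection cannot be improved in the worst case at integer $L$. The tilted copula can nevertheless be sampled at a cost independent of $V_0$.

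Three limitations remain. The constants have not been optimized, and (2) as stated forces $L>10^{12}$, so we claim no gain in run time for moderate $L$. Theorem 3.1 does not apply when $K$ stays bounded, as for a fixed Gamma distribution with $h\to\infty$. Finally, Theorem 3.9 covers innermost nodes only. At nodes with further descendants, a bound independent of $V_0$ is obtained here only under condition (1) with $\kappa>0$.
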